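\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Lower bounds on the uniform error of Lehner's formula\\ for Kronecker--Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Lehner's formula predicts the largest eigenvalue of $A_0\otimes I+\sum_{i=1}^lA_i\otimes G_i$, where the $G_i$ are independent $n\times n$ GOE matrices. We study the expected excess over this prediction when the $k\times k$ coefficients are chosen after the $G_i$ are drawn, subject to $A_i\succeq0$ for $i\ge1$ and $\sum_{i\ge1}A_i^2\preceq I$. For fixed $l\ge2$ and $k\le n/l$, the worst excess is $\min\{(k^2/n)^{2/3},(k/n)^{1/2}\}$ up to logarithmic factors. It has exact order $(k/n)^{1/2}$ when $k\ge n^{1/5+\gamma}$ with $\gamma>0$ fixed.

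The random primal of Random Duality Theory (RDT), taken with equally weighted columns, behaves differently. For all $l\ge2$ and small $\alpha=lk/n$, its worst excess has exact order $(\alpha\log(1/\alpha))^{2/3}$. We also deduce that, for every $\delta>0$, Lehner's formula fails for two deterministic positive semidefinite coefficients of size at most $e^{\delta n^2}$.

\vspace*{0.2in}\noindent{\bf Index Terms: Lehner's formula; Random duality theory; Uniform bounds; Replica overlaps}.

\section{Introduction}

By strong asymptotic freeness \cite{HT,Sch}, the spectral edges of a Kronecker--Gaussian matrix with fixed coefficients converge to those of a free semicircular operator. Lehner \cite{Leh} expressed these limits through a finite dimensional optimization problem.

Two recent works reach this formula by Gaussian comparison, for positive semidefinite coefficients. Collins and Yamagishi \cite{CY} proved the upper bound with error $O(\sqrt{lk/n})$. Stojnic \cite{Sto} gave a two-replica RDT argument for the matching lower bound with $k$ and $l$ fixed, and remarked that they may be allowed to grow. The comparison in these works already involves an optimization over rescaled coefficients, and it extends to all admissible coefficients at once.

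We ask how accurate such a uniform statement can be. With one Gaussian matrix the error is $O(n^{-2/3})$ regardless of $k$. We show that with two matrices it grows with $k$, changes its exponent at $k=n^{1/5}$, and does not vanish when $k$ is proportional to $n$. The examples attaining these rates give very unequal weights to the columns of the optimization variable. For equal weights and small $lk/n$ we find the error up to universal constants.

\section{Uniform edge errors -- preliminaries and prior work}

\subsection{Setup and main results}

Let $G_i=(Y_i+Y_i^T)/\sqrt{2n}$, $1\le i\le l$, where the $Y_i$ are independent $n\times n$ standard normal matrices. For symmetric $B$, the variance of $\tr(G_iB)$ is $2\|B\|_F^2/n$. Given real symmetric $k\times k$ matrices $A_0,\dots,A_l$, put
\[
H=A_0\otimes I+\sum_{i=1}^lA_i\otimes G_i,\qquad
\rho(A)=\inf_{Z\succ0}\lmax\Big(A_0+Z+\sum_{i=1}^lA_iZ^{-1}A_i\Big).
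\]
Here $\rho(A)$ is Lehner's expression for the free edge. The uniform error is
\[
\cE=\mE\sup\Big\{\lmax(H)-\rho(A):\ A_0=A_0^T,\ A_1,\dots,A_l\succeq0,\ \sum_{i=1}^lA_i^2\preceq I\Big\}.
\]

A \emph{frame} is an $n\times k$ matrix $X$ with $X^TX=I$. For a tuple $F=(F_1,\dots,F_l)$ of symmetric $k\times k$ matrices, set
\begin{gather*}
b_F(X,X')=\sum_i\tr(X^TG_iX'F_i),\qquad \xi(F)=\max_{X^TX=I}b_F(X,X),\\
Z_F=\Big(\sum_iF_i^2\Big)^{1/2},\qquad \nu(F)=\tr Z_F,\qquad g(F)=\xi(F)-2\nu(F).
\end{gather*}
Up to normalization, $\xi$ is the random primal of \cite{Sto} and $2\nu$ is the limit of its random dual. Note that $\nu(F)$ and $\|Z_F\|$ are the nuclear and operator norms of the block row $(F_1,\dots,F_l)$. We write $F\succeq0$ if all $F_i\succeq0$. In \cite{Sto}, $F_i=RA_iR^T$ with $\|R\|_F=1$. The balanced choice $R=I/\sqrt k$ has uniform error
\[
\cB=\frac1k\,\mE\sup\{g(F):\ F\succeq0,\ Z_F\preceq I\}.
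\]
Throughout, $\alpha=lk/n$, and $c,C,\alpha_0,n_0$ are positive universal constants; $c$ and $C$ may change from line to line.

\begin{theorem}\label{thm:E}
If $n\ge n_0$, $l\ge2$, $lk\le n$ and $0<\varepsilon\le1/4$, then
\[
c\min\Big\{\varepsilon\sqrt{\frac kn},\Big(\frac{\varepsilon^2k^{2-2\varepsilon}}n\Big)^{2/3}\Big\}
\le\cE\le
C\min\Big\{\sqrt{\frac{lk}n},\Big(\frac{lk^2\log n}n\Big)^{2/3}\Big\}.
\]
The lower bound holds even if $A_1,A_2$ are the only nonzero coefficients.
\end{theorem}

Fix $l\ge2$. With $\varepsilon=1/\log n$ the two sides agree up to logarithms. If $k\ge n^{1/5+\gamma}$, a small fixed $\varepsilon$ makes $k^{5-8\varepsilon}\ge n$. Then $\cE\asymp\sqrt{k/n}$, with constants depending only on $l$ and $\gamma$.

\begin{theorem}\label{thm:B}
For all $k\ge1$ and $l\ge2$ with $\alpha\le\alpha_0$,
\[
c\big(\alpha\log(1/\alpha)\big)^{2/3}\le\cB\le C\big(\alpha\log(1/\alpha)\big)^{2/3}.
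\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\delta\le1/2$, and let $n$ be large in terms of $\delta$. There are deterministic $A_1,A_2\succeq0$ of size at most $e^{\delta n^2}$, with $A_1^2+A_2^2\preceq I$ and $\rho(0,A_1,A_2)\le1$, such that
\[
\mE\lmax(A_1\otimes G_1+A_2\otimes G_2)\ge1+c\big(\delta/\log(1/\delta)\big)^{1/4}.
\]
\end{corollary}

\subsection{Relation to earlier results}

For deterministic coefficients, quantitative edge bounds follow from intrinsic freeness \cite{BBH,BKNPW}. Chen, Garza-Vargas and van Handel \cite{CGH} proved strong convergence for fixed $l$ and $k=e^{o(n)}$. An RDT treatment of indefinite coefficients appears in \cite{Sto2}. Our theorems do not conflict with these works or with \cite{Sto}, where the coefficients are fixed in advance. Uniform convergence for fixed $k$ is the convergence of matrix ranges studied by Gerhold and Shalit \cite{GS}. For $k=1$ and $l=2$ our problem resembles that of the numerical radius of a Ginibre matrix, whose $(\log n/n)^{2/3}$ correction is studied in \cite{BC}.

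The closest negative result is Pisier's \cite{Pis}: strong convergence can fail for coefficients of size $e^{O(n^2)}$ (see also \cite[Appendix A]{CGH}). The mechanism is to let the coefficients approximate the $G_i$ themselves. This uses indefinite blocks of size $n$, and the usual comparison of $l$ with a multiple of $\sqrt l$ needs large $l$. We know of no earlier lower bound that matches an upper bound as $k$ grows. The estimate $\cE\le C\sqrt{lk/n}$ is the argument of \cite{CY} with a larger index set, and we do not claim it as new.

Several tools are borrowed. Inequality \eqref{eq:mgf} is the comparison of \cite{Sto} applied to exponential moments, as in lifted RDT \cite{Sto3}. Theorem \ref{thm:rep} is a two-replica block version of tridiagonalization with a slowly varying test vector \cite{Tro,LR}. Resampling a small part of the disorder is familiar from superconcentration \cite{Cha}. Large separated families of matrix tuples appear in \cite{Pis2}. Encoding several matrices in one block matrix is a classical device, used recently for three-dimensional operator systems in \cite{Har}.

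\section{RDT characterization of $\cE$ and $\cB$}

We follow the four stages of an RDT analysis: an optimization representation, a comparison with the random dual, its evaluation, and a check of tightness. The last stage contains the constructions. We assume $lk\le n$.

\subsection{Passing from the eigenvalue to the random primal}

Let $\Theta_k=\sup\{g(F):F\succeq0,\ \nu(F)\le1\}\ge0$. Padding with zeros shows that $\Theta_k$ is nondecreasing in $k$ and $l$.

\begin{lemma}\label{lem:red}
$\frac12\mE\Theta_k\le\cE\le\mE\Theta_k$ and $\cB\le\mE\Theta_k$.
\end{lemma}

\begin{proof}
Writing a unit vector as $XR$ with $X$ a frame gives, as in \cite{CY,Sto},
\[
\lmax(H)=\max_{\|R\|_F=1}\big(\tr(RA_0R^T)+\xi(RAR^T)\big),\qquad RAR^T=(RA_iR^T)_{i\ge1}.
\]
For $Z\succ0$, factor this block row as $RZ^{1/2}\cdot(Z^{-1/2}A_iR^T)_i$. Cauchy--Schwarz gives
\[
2\nu(RAR^T)\le\tr R\Big(Z+\sum_iA_iZ^{-1}A_i\Big)R^T.
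\]
Hence $\tr(RA_0R^T)+2\nu(RAR^T)\le\rho(A)$, and $Z=I$ gives $\nu(RAR^T)\le1$. Thus $\lmax(H)-\rho(A)\le\Theta_k$.

Conversely, take $F\succeq0$ with $Z=Z_F$ invertible; such tuples are dense. Put
\[
S=Z+\sum_iF_iZ^{-1}F_i,\qquad A_0=0,\qquad A_i=S^{-1/2}F_iS^{-1/2}.
\]
Then $\tr S=2\nu(F)$, and $W=S^{-1/2}ZS^{-1/2}\preceq I$ satisfies $W+\sum_iA_iW^{-1}A_i=I$. Using $R=(S/\tr S)^{1/2}$, we obtain
\begin{equation}\label{eq:conv}
\sum_iA_i^2\preceq I,\qquad\rho(A)\le1,\qquad\lmax(H)\ge1+\frac{g(F)}{2\nu(F)}.
\end{equation}
This proves $\cE\ge\frac12\mE\Theta_k$. Finally, $Z_F\preceq I$ implies $\nu(F)\le k$, so $\cB\le\mE\Theta_k$.
\end{proof}

\subsection{Comparing with the random dual}

\begin{theorem}\label{thm:dual}
One has $\mE\Theta_k\le6\sqrt\alpha$. For deterministic $F\succeq0$ and $0\le\theta\le n/(4\|Z_F\|)$,
\begin{equation}\label{eq:mgf}
\log\mE e^{\theta g(F)}\le3\theta^3n^{-2}\tr Z_F^3.
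\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma_i$ be independent $n\times k$ standard normal matrices and $L_F(X)=2n^{-1/2}\sum_i\tr(\Gamma_i^TXF_i)$. For frames $X,X'$ with $Q=X^TX'$ and for $F,F'\succeq0$,
\[
2\|XF_i-X'F_i'\|_F^2-\|XF_iX^T-X'F_i'X'^T\|_F^2
=\|F_i-F_i'\|_F^2+2\tr\big((Q-I)F_i'(Q-I)^TF_i\big)\ge0.
\]
So the increments of $L_F(X)$ dominate those of $b_F(X,X)$. The Sudakov--Fernique inequality remains valid when the same deterministic function is added to both processes \cite{Vit}. Adding $-2\nu(F)$ gives
\[
\mE\Theta_k\le2\,\mE\big(n^{-1/2}\|(\Gamma_1,\dots,\Gamma_l)\|-1\big)_+\le6\sqrt\alpha.
\]
The last step uses that this norm exceeds $\sqrt n+\sqrt{lk}+t$ with probability at most $e^{-t^2/2}$.

Now fix $F$, and let $z_a$ be the eigenvalues of $Z_F$. Add to $b_F(X,X)$ an independent centered normal variable of variance $2\tr Z_F^2/n$. The resulting process has the same variances as $L_F$ and larger covariances. By Slepian's inequality its maximum is stochastically dominated by $\max_XL_F(X)$. The latter is distributed as
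\[
2n^{-1/2}\|\Gamma_1\operatorname{diag}(z_a)\|_1\le\sum_az_a(1+\chi_a^2/n),
\]
where $\|\cdot\|_1$ is the nuclear norm and the $\chi_a^2$ are the squared column norms of $\Gamma_1$. Therefore
\[
\log\mE e^{\theta\xi(F)}+\frac{\theta^2}n\sum_az_a^2\le\sum_a\Big(\theta z_a-\frac n2\log(1-2\theta z_a/n)\Big).
\]
Use $-\log(1-x)\le x+x^2/2+2x^3/3$ for $0\le x\le1/2$. The quadratic terms cancel, which proves \eqref{eq:mgf}.
\end{proof}

For $l=1$ one has $\Theta_k=(\lmax(G_1)-2)_+$. Then \eqref{eq:mgf} with $\theta=n^{2/3}$ gives the bound $O(n^{-2/3})$ mentioned in the introduction.

\subsection{Evaluating the dual bounds uniformly}

Split each entry of a symmetric tuple $D$ into positive and negative parts. Then $\nu(D^\pm)\le\nu(D)$, so $\xi(D)\le(4+\Theta_k(G)+\Theta_k(-G))\nu(D)$. Since $\xi$ is subadditive, $g$ is Lipschitz in the norm $\nu$, with a random constant of expectation at most $C$.

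The set $\{F\succeq0,\ Z_F\preceq I\}$ contains an $\alpha$-net for the norm $\|Z_F\|$ with at most $(3/\alpha)^{lk^2}$ points. Apply \eqref{eq:mgf} on this net with $\theta=\tau n$, where $\tau\le1/4$. The bound $\mE\max g\le\theta^{-1}\log\sum\mE e^{\theta g}$ gives
\[
\cB\le\alpha\log(3/\alpha)/\tau+3\tau^2+C\alpha.
\]
The choice $\tau=(\alpha\log(1/\alpha))^{1/3}$ proves the upper bound in Theorem \ref{thm:B}.

In the same way, a $1/n$-net of $\{F\succeq0,\ \nu(F)\le1\}$ for the norm $\nu$ gives
\[
\mE\Theta_k\le r/\tau+3\tau^2+C/n,\qquad r=lk^2\log(3n)/n.
\]
Take $\tau=r^{1/3}$ if $r\le1/64$, and use $\mE\Theta_k\le6$ otherwise. Together with Theorem \ref{thm:dual}, this proves the upper bound in Theorem \ref{thm:E}.

\subsection{Checking tightness}

For two tuples $F,F'$ with $Z=Z_F$ and $Z'=Z_{F'}$ invertible, define
\[
T_i=Z^{-1}F_i,\qquad T_i'=Z'^{-1}F_i',\qquad Q^+=\sum_iT_iQT_i'^T.
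\]
Since $\sum_iT_iT_i^T=\sum_iT_i'T_i'^T=I$, we have $\|Q^+\|\le\|Q\|$.

\subsubsection{Building two overlapped replicas}

Let $m\ge2$ and $2mk\le n$. Put $Q_1=I$, $Q_{j+1}=Q_j^+$, and
\[
c_j=\sqrt{\frac2{m+1}}\sin\frac{\pi j}{m+1},\qquad
\bar Q=\sum_{j=1}^mc_j^2Q_j,\qquad\omega=\frac5{m^2}+\frac{2mk}n.
\]

\begin{theorem}\label{thm:rep}
(a) For deterministic $F,F'$ there are random frames $\Psi,\Psi'$ with $\Psi^T\Psi'=\bar Q$ and
\[
\mE b_F(\Psi,\Psi)\ge2(1-\omega)\nu(F),\qquad\mE b_{F'}(\Psi',\Psi')\ge2(1-\omega)\nu(F').
\]
The frame $\Psi$ depends only on $m$, $F$, and those $G_i$ for which $F_i\ne0$.

(b) Let $J$ be a deterministic $k\times d$ matrix with $J^TJ=I$ and $F_2J=0$. Then $y=J^T\Psi^TG_2\Psi J$ is distributed as a $d\times d$ principal submatrix of $G_2$. If $F'$ is a bounded measurable function of $y$, with $Z'$ invertible, then
\[
\mE g(F')\ge\mE\tr\big(yJ^T\bar QF_2'\bar Q^TJ\big)-2\omega\,\mE\nu(F').
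\]
\end{theorem}

\begin{proof}
We reveal linear functionals of $G$ one after another, each chosen from the previous answers. By induction, the conditional law of $G$ is the same as if the revealed functionals had been fixed in advance.

We also use the following fact. Let $\Gamma$ be $N\times k$ with independent $N(0,1/n)$ entries, where $k\le N\le n-k$. By invariance, $\mE(\Gamma^T\Gamma)^{1/2}=\kappa I$. H\"older's inequality and the first two Wishart moments give
\[
\kappa\ge\frac{N}{\sqrt{n(N+k+1)}}\ge\frac N{n+1}.
\]
Below, $N\ge n-(2m-2)k$, so $\kappa\ge\kappa_0=1-2mk/n$.

\emph{First replica.} Fix a frame $X_1$. For $j=1,\dots,m-1$, let $P_j$ project onto the orthogonal complement of the columns of $X_1,\dots,X_j$. Reveal
\begin{equation}\label{eq:q1}
P_j\sum_iG_iX_jT_i^T=X_{j+1}C_j,
\end{equation}
where the right side is the polar decomposition. The blocks $P_jG_iX_j$ have not been queried before. Hence the left side has independent $N(0,1/n)$ entries on the range of $P_j$, and $\mE C_j\succeq\kappa_0I$. Set $\Psi=\sum_jc_jX_j$, and let $V$ be the span of the columns of all the $X_j$.

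In case (b), reveal $y$ next. Since $T_2X_j^T\Psi J=c_jT_2J=0$, its entries are orthogonal to all the functionals in \eqref{eq:q1}. Thus $y$ has the stated law and is independent of the first replica. From here on $F'$ is known.

\emph{Second replica.} Put $S_j=(I-Q_j^TQ_j)^{1/2}$. We construct $X_1'=X_1$ and $X_j'=X_jQ_j+W_jS_j$, where $W_2,\dots,W_m$ are mutually orthogonal frames in $V^\perp$. For $j=1,\dots,m-1$, let $P_j'$ project onto the orthogonal complement of $V$ and of $W_2,\dots,W_j$. Reveal
\begin{equation}\label{eq:q2}
P_j'\sum_iG_iX_j'T_i'^T.
\end{equation}
The only earlier query involving these blocks is the $j$-th query \eqref{eq:q1}, whose answer vanishes on $V^\perp$. Before conditioning on that answer, corresponding rows of the two queries have covariances $I/n$ and cross-covariance $Q_{j+1}/n$. So the rows of \eqref{eq:q2} are conditionally independent and centered, with covariance $S_{j+1}^2/n$.

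Write \eqref{eq:q2} as $\Gamma S_{j+1}$, where $\Gamma$ has independent $N(0,1/n)$ entries on the range of $P_j'$. If $S_{j+1}$ is singular, use auxiliary randomness to complete $\Gamma$. Define $W_{j+1}$ by the polar decomposition $\Gamma=W_{j+1}C_j'$, and set $\Psi'=\sum_jc_jX_j'$. Then $\Psi'$ is a frame and $\Psi^T\Psi'=\bar Q$.

\emph{Energies.} Condition on all the answers, and call $X_j,W_j$ level $j$. In case (b), $y$ contributes $\Psi JyJ^T\Psi^T$ to the conditional mean of $G_2$. This gives the trace term in (b).

The rest of the conditional mean is linear in the answers, row by row. The $j$-th answers have their columns in level $j+1$, so this part of the mean couples only consecutive levels. It gives $C_jT_i$ for $X_{j+1}^TG_iX_j$ and zero for $X_{j+1}^TG_iW_j$. Since $F_i'=T_i'^TZ'$, its contribution to $b_{F'}(X_{j+1}',X_j')$ is
\[
\tr(Q_{j+1}^TC_jQ_{j+1}Z')+\tr(S_{j+1}C_j'S_{j+1}Z').
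\]
Given $F'$, this has expectation at least $\kappa_0\tr Z'$. Similarly, $b_F(X_{j+1},X_j)=\tr(C_jZ)$. The claims follow from $\sum_{j<m}c_jc_{j+1}=\cos\frac\pi{m+1}\ge1-5/m^2$.
\end{proof}

\subsubsection{Making overlaps rigid}

\begin{lemma}\label{lem:int}
Suppose $F_1,F_1'$ are invertible. Put $N_i=F_1^{-1}F_i$ and $N_i'=F_1'^{-1}F_i'$. For every $Q$,
\begin{align*}
\sum_i\|F_1(N_iQ-QN_i')\|_F^2&\le4\|F_1'^{-1}Z'\|^2\big(\|ZQ\|_F^2-\|ZQ^+\|_F^2\big),\\
\sum_i\|F_1'(N_i'Q^T-Q^TN_i)\|_F^2&\le4\|F_1^{-1}Z\|^2\big(\|QZ'\|_F^2-\|Q^+Z'\|_F^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $E_i=Z(T_iQ-Q^+T_i')$. Expanding gives $\sum_i\|E_i\|_F^2=\|ZQ\|_F^2-\|ZQ^+\|_F^2$. Also
\[
F_1(N_iQ-QN_i')=E_i-E_1N_i',\qquad\Big\|\sum_iN_i'N_i'^T\Big\|=\|F_1'^{-1}Z'\|^2\ge1.
\]
This proves the first inequality. Exchange the tuples and transpose $Q$ for the second.
\end{proof}

We next encode several matrices in a positive semidefinite pair. Fix $p\ge3$, which will be a universal constant, and contractions $K_3,\dots,K_p$. Let $N$ be the $p\times p$ block matrix with
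\[
N_{aa}=(a-1)I,\qquad N_{a,a+1}=I,\qquad N_{1b}=K_b\quad(b\ge3),
\]
and all other blocks zero. Let $\Lambda$ be its block diagonal part. Solving $UN=\Lambda U$ recursively gives a block upper triangular $U$ with identity diagonal blocks. The blocks of $U$ and $U^{-1}$ are fixed polynomials in the $K_b$. For $D=I_p\otimes D_0$ with $D_0\succ0$, put
\begin{equation}\label{eq:pair}
F_1=U^TDU\succ0,\qquad F_2=U^T\Lambda DU\succeq0.
\end{equation}
Then $F_1^{-1}F_2=N$, and the first block column of $F_2$ is zero.

\begin{lemma}\label{lem:tri}
Let $N,N'$ encode $(K_b),(K_b')$. Consider a transposition invariant norm on blocks for which left and right multiplication by each $K_b,K_b'$ has norm at most $2$. Suppose all blocks of $NQ-QN'$ and $N'Q^T-Q^TN$ have norm at most $\eta$. Then $Q_{ab}$ for $a\ne b$, $Q_{aa}-Q_{11}$, and $K_bQ_{11}-Q_{11}K_b'$ all have norm at most $C_p\eta$.
\end{lemma}

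\begin{proof}
The $(a,b)$ block of $NQ-QN'$ is
\[
(a-b)Q_{ab}+\sum_{s>a}N_{as}Q_{sb}-\sum_{s<b}Q_{as}N_{sb}'.
\]
Downward induction on $a-b$ bounds the blocks of $Q$ below the diagonal. The same argument for $Q^T$ bounds those above it. The $(a,a+1)$ and $(1,b)$ blocks of the display then give the remaining claims.
\end{proof}

\subsubsection{Lower-bounding $\cB$}

\begin{lemma}\label{lem:fam}
For $l\ge2$ and $0<\gamma\le c$ there is a family $\cF$ of tuples of a common size $k'\in[ck,k]$ with the following properties. Each member satisfies $F\succeq0$, $F_1\succeq cI$ and $Z_F\preceq I$. One has $\log|\cF|\ge c\,lk^2\log(1/\gamma)$. For distinct $F,F'\in\cF$ and every $Q$,
\[
\gamma^2\|Q\|_F^2\le C\eta^2,\qquad\text{where}\quad\eta^2=\sum_i\big(\|N_iQ-QN_i'\|_F^2+\|N_i'Q^T-Q^TN_i\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Kassabov \cite{Kas} proved that the symmetric groups have generating sets of a fixed size $r$ with Kazhdan constants bounded away from zero. Let $V_1,\dots,V_r$ be the images of these generators in the standard representation of $S_{d+1}$, which is real, $d$-dimensional and absolutely irreducible. Applying the Kazhdan bound to the conjugation action, as in \cite{Harr}, gives
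\begin{equation}\label{eq:exp}
\|X-d^{-1}(\tr X)I\|_F\le C\sum_j\|V_jX-XV_j\|_F.
\end{equation}

Let $p=r+3$ and $d=\max\{1,\lfloor k/p\rfloor\}$. Choose a maximal set of tuples $(B_2,\dots,B_l)$ of symmetric $d\times d$ contractions with pairwise Frobenius distances at least $\gamma\sqrt{(l-1)d}$. Put $s=(l-1)d(d+1)/2$. Independent normalized $d\times d$ GOE matrices, multiplied by a small constant, form a tuple of contractions with probability at least $2^{-(l-1)}$. Bounding their density shows that they fall in a given ball of the above radius with probability at most $(C\gamma)^s$. By maximality, our set has at least $(2C\gamma)^{-s}$ members.

If $k\ge p$, define $F_1,F_2$ by \eqref{eq:pair} with $D=I$ and $(K_3,\dots,K_p)=(V_1,\dots,V_r,B_2)$. For $i\ge3$ put
\[
F_i=l^{-1/2}U^T\big(I_p\otimes(I+B_i)\big)U.
\]
If $k<p$, use the scalars $F_1=1$, $F_2=1+B_2$ and $F_i=l^{-1/2}(1+B_i)$. In both cases, rescale by a constant so that $Z_F\preceq I$. We have $\sum_i\|N_i\|^2\le C$. Reading off the blocks that contain the $B_i$ gives $\sum_i\|N_i-N_i'\|_F^2\ge c\gamma^2k$.

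Lemma \ref{lem:tri} and \eqref{eq:exp} give $\|Q-qI\|_F\le C\eta$ for some scalar $q$; this is trivial if $k'=1$. It follows that $q^2\sum_i\|N_i-N_i'\|_F^2\le C\eta^2$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:B}]
Take the family of Lemma \ref{lem:fam} with $\gamma=\alpha^{1/16}$. Since tuples can be padded with zeros, we may assume $k'=k$ at the cost of constants. Put
\[
\mu=\alpha\log(1/\alpha),\qquad m=\lceil K\mu^{-1/3}\rceil,\qquad t=1/m.
\]
The large constant $K$ is chosen first and $\alpha_0$ afterwards. In particular, $\omega\le\sqrt\alpha$.

Write $G=\sqrt{1-t}\,G^{(1)}+\sqrt t\,G^{(2)}$ with independent copies. For $F\in\cF$, apply Theorem \ref{thm:rep}(a) to the $2l$ matrices $(G^{(1)},G^{(2)})$ and the tuples $(F,0)$ and $(\sqrt{1-t}\,F,\sqrt t\,F)$. This gives frames $\Psi_F$ and $\Psi_F'$, where $\Psi_F$ depends only on $G^{(1)}$. Here $Q_j=(1-t)^{(j-1)/2}I$, so
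\begin{equation}\label{eq:q}
\Psi_F^T\Psi_F'=qI,\qquad q^2\ge1/e.
\end{equation}

\emph{Different tuples have nearly orthogonal frames.} In this step, $b_F$ and $\Theta_{2k}$ refer to $G^{(1)}$. The variable $2\nu(F)-b_F(\Psi_F,\Psi_F)+k\Theta_{2k}$ is nonnegative and has mean at most $Ck\sqrt\alpha$. By Markov's inequality, with $\zeta=C\sqrt\alpha$ the event
\[
\Omega_F=\{\Theta_{2k}\le\zeta,\ b_F(\Psi_F,\Psi_F)\ge2\nu(F)-\zeta k\}
\]
has probability at least $1/2$.

Suppose $\Omega_F$ and $\Omega_{F'}$ hold for distinct $F,F'$. Write $X=\Psi_F$, $X'=\Psi_{F'}$ and $Q=X^TX'$. The tuple $\hat F=XFX^T+X'F'X'^T\succeq0$ is supported on at most $2k$ dimensions. Therefore
\[
2\nu(F)+2\nu(F')-2\zeta k\le\sum_i\tr(G_i^{(1)}\hat F_i)\le2\nu(\hat F)+2\zeta k.
\]
Choose a block row $\hat T$ with $\hat T\hat T^T=I_n$ and $\langle\hat T,\hat F\rangle=\nu(\hat F)$. Since $\langle\hat T,X'F'X'^T\rangle\le\nu(F')$,
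\[
\sum_i\|Z^{1/2}(X^T\hat T_i-T_iX^T)\|_F^2=2\nu(F)-2\langle\hat T,XFX^T\rangle\le4\zeta k.
\]
The same holds for $F'$. We have $Z,Z'\succeq cI$ and $Q=(X^T\hat T)(X'^T\hat T)^T$, so $\|Q-Q^+\|_F\le C\sqrt{\zeta k}$. Both right sides in Lemma \ref{lem:int} are then at most $Ck\sqrt\zeta$. Lemma \ref{lem:fam} gives $\|Q\|_F^2\le Ck\alpha^{1/8}$.

Set $u_F=\mathbf 1_{\Omega_F}\Psi_FF\Psi_F^T$. Since $\sum_i\langle F_iQ,QF_i'\rangle\le\|Q\|_F^2$, we always have
\begin{equation}\label{eq:u}
\|u_F\|_F^2\le k,\qquad\langle u_F,u_{F'}\rangle\le Ck\alpha^{1/8}\quad(F\ne F').
\end{equation}

\emph{Planting.} Let $f=\max_{F\in\cF}g(F)$, computed with $G$. Put $s^2=\log|\cF|$ and $h=s\sqrt{2/(nk)}$. Given $G^{(1)}$, let $P_0$ be the law of $G^{(2)}$. Let $P$ be the law of $G^{(2)}+hu_F$, with $F$ uniform in $\cF$. By Jensen's inequality and \eqref{eq:u},
\[
\mathrm{KL}(P\,\|\,P_0)\le\log\Big(\frac1{|\cF|^2}\sum_{F,F'}e^{nh^2\langle u_F,u_{F'}\rangle/2}\Big)\le\log2+C\alpha^{1/8}s^2.
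\]
The function $f$ is $\sqrt{tk}$-Lipschitz in $G^{(2)}$, whose covariance is $2I/n$. Gaussian concentration and the entropy inequality give
\[
\mE_Pf-\mE_{P_0}f\le\sqrt{2tk/n}\,\sqrt{2\,\mathrm{KL}(P\,\|\,P_0)}.
\]

Under $P$, evaluate the planted tuple $F$ at the frame $\Psi_F'$ built from the unshifted matrices. On $\Omega_F$ the shift adds $\sqrt t\,hq^2\tr Z_F^2\ge c\sqrt t\,hk$, by \eqref{eq:q}. Averaging also over $G^{(1)}$ yields
\[
k\cB\ge\mE f\ge\sqrt{2tk/n}\,\Big(cs-\sqrt{2\log2+C\alpha^{1/8}s^2}\Big)-2k\omega.
\]
Since $s^2\ge c\,lk^2\log(1/\alpha)$, for small $\alpha$ this gives
\[
\cB\ge c\sqrt{\mu/m}-2\omega\ge\mu^{2/3}\Big(\frac c{\sqrt K}-\frac{10}{K^2}-\frac{8K}{\log(1/\alpha)}\Big).
\]
Taking $K$ large and then $\alpha_0$ small completes the proof.
\end{proof}

\subsubsection{Lower-bounding $\cE$}

We now index the coefficients by a binary tree. The weights are chosen so that $\tr Z^2$ comes mainly from the levels near the root, while the leaves carry a share of order at least $\varepsilon$ of $\tr Z$. Changing the coefficients on the leaves then gains energy but disturbs the overlap very little.

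\begin{proof}[Proof of the lower bound in Theorem \ref{thm:E}]
We may take $l=2$. Put
\[
\mu=\min\{\varepsilon\sqrt{k/n},(\varepsilon^2k^{2-2\varepsilon}/n)^{2/3}\},\qquad m=\lceil K\mu^{-1/2}\rceil,
\]
with a large constant $K$. Theorem \ref{thm:B} and monotonicity give $\mE\Theta_k\ge c(k/n)^{2/3}$. So we may assume $\mu\ge K'(k/n)^{2/3}$, where the constant $K'$ is large in terms of $K$. Then $k\ge4$, $2mk\le n$ and
\begin{equation}\label{eq:om}
\omega\le6\mu/K^2.
\end{equation}

\emph{The coefficients.} Take the largest $d=2^M$ with $4(2d-1)\le k$, so that $d\ge k/16$. We work at size $4(2d-1)$, which only decreases $\omega$. Index $\mathbb R^{2d-1}$ by the words $v$ in $\{1,2\}$ of length at most $M$. Define $\ell_ie_v=e_{iv}$ if $|v|<M$, and $\ell_ie_v=0$ otherwise. Put
\[
\beta=2^{1-\varepsilon},\qquad z=\beta^{-M}=d^{\varepsilon-1},\qquad D_0=\operatorname{diag}(\beta^{-|v|}).
\]
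Let $F$ be the pair \eqref{eq:pair} with $p=4$ and $(K_3,K_4)=(\ell_1,\ell_2)$. Let $J$ embed the $d$ leaves in the first block. Then $F_2J=NJ=0$.

Take $y$ from Theorem \ref{thm:rep}(b), and let $\Pi$ project onto its positive eigenspaces. With a small constant $\delta_0$, define
\[
\delta=\delta_0\min\{1,(d^{1-2\varepsilon}/m)^{1/2}\},\qquad\Delta=\delta zJ\Pi J^T,\qquad F'=(F_1,F_2+\Delta)\succeq0.
\]
Put $\eta=\delta z\sqrt d$. Then $\|\Delta\|_F\le\eta$ and $\sqrt m\,\eta\le\delta_0$.

Since $D_0\ell_iD_0^{-1}=\beta^{-1}\ell_i$, the matrices $DU^{\pm1}D^{-1}$ have bounded norm. Also $\Delta=\delta J\Pi J^TD$. Consequently
\begin{equation}\label{eq:comp}
cD^2\preceq F_1^2\preceq Z^2,\,Z'^2\preceq CD^2,\qquad\nu(F')\le C\tr D\le Czd/\varepsilon.
\end{equation}

\emph{Slow decay of the overlap.} Consider the inner product $\langle Q,Q'\rangle_*=\tr(ZQZ'Q'^T)$. Since $\langle Q^+,Q'\rangle_*=\sum_i\tr(F_iQF_i'Q'^T)$, the map $Q\mapsto Q^+$ is self-adjoint and positive semidefinite. It contracts the operator norm, so its spectrum lies in $[0,1]$. With $\sigma=(\|Z\|_F^2+\|Z'\|_F^2)/2$,
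\[
\sigma\ge\langle I,I\rangle_*\ge\langle I,I^+\rangle_*=\sigma-\tfrac12\|\Delta\|_F^2.
\]
The inequality $1-x^{j-1}\le(j-1)(1-x)$ on $[0,1]$ now gives $\langle I,Q_j\rangle_*\ge\sigma-j\eta^2/2$. This can be rewritten in two ways:
\begin{equation}\label{eq:slow}
\begin{split}
\|ZQ_j-Z'\|_F^2+\big(\|Z\|_F^2-\|ZQ_j\|_F^2\big)&\le j\eta^2,\\
\|Q_jZ'-Z\|_F^2+\big(\|Z'\|_F^2-\|Q_jZ'\|_F^2\big)&\le j\eta^2.
\end{split}
\end{equation}
All four terms are nonnegative. In particular $\|Z(\bar Q-I)\|_F\le2\sqrt m\,\eta$. Let $q$ be the diagonal entry of $\bar Q$ at the root of the first block. By \eqref{eq:comp}, $|1-q|\le C\delta_0$. Hence $1/2\le q\le1$ for small $\delta_0$.

Apply Lemma \ref{lem:int} to each $Q_j$ and sum with the weights $c_j^2\le2/m$. The right sides are nonnegative and telescope. By \eqref{eq:comp}, \eqref{eq:slow} and convexity,
\begin{equation}\label{eq:comm}
\|F_1(N\bar Q-\bar QN')\|_F+\|F_1(N'\bar Q^T-\bar Q^TN)\|_F\le C\eta,\qquad N'=N+F_1^{-1}\Delta.
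\end{equation}

\emph{The overlap is almost scalar.} Define
\[
\|X\|_w^2=\sum_{a,b}\min(D_{aa},D_{bb})^2X_{ab}^2,
\]
and use the same notation for a single block. This norm is transposition invariant and satisfies $z\|X\|_F\le\|X\|_w\le C\|F_1X\|_F$. Multiplication by $\ell_i$ or $\ell_i^T$ on either side has norm at most $2$.

The nonzero columns of $\bar QF_1^{-1}\Delta$ are indexed by leaves, so $\|\bar QF_1^{-1}\Delta\|_w\le z\|F_1^{-1}\Delta\|_F\le C\eta$. Also $\|\Delta\bar Q^T\|_F\le\eta$. Thus \eqref{eq:comm} implies
\[
\|[N,\bar Q]\|_w+\|[N,\bar Q^T]\|_w\le C\eta.
\]
Apply Lemma \ref{lem:tri} to $\bar Q$ and to $\bar Q^T$. The block $Y=\bar Q_{11}-qI$ satisfies $\|[\ell_i,Y]\|_w+\|[\ell_i^T,Y]\|_w\le C\eta$.

Let $P$ project onto the root. Then $I=P+\sum_i\ell_i\ell_i^T$, $PYP=0$ and $\ell_i^TP=0$. Hence
\[
Y=\sum_i\ell_iY\ell_i^T+\sum_i[Y,\ell_i]\ell_i^T+\sum_i\ell_i[\ell_i^T,Y]P.
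\]
The two matrices $\ell_iY\ell_i^T$ have disjoint supports, and each has norm at most $\beta^{-1}\|Y\|_w$. Since $\sqrt2/\beta\le2^{-1/4}$, we conclude that $\|Y\|_w\le C\eta$. With the other conclusions of Lemma \ref{lem:tri}, this gives
\begin{equation}\label{eq:scal}
\|\bar Q-qI\|_F\le C\eta/z.
\end{equation}

\emph{The gain.} Write $\bar Q^TJ=qJ+E$, so that $\|E\|_F\le C\eta/z$ by \eqref{eq:scal}. Since $NJ=0$, the second term in \eqref{eq:comm} gives $\|F_2'\bar Q^TJ\|_F\le C\eta$. Now
\[
J^T\bar QF_2'\bar Q^TJ=q^2\delta z\Pi+qJ^T\Delta E+E^TF_2'\bar Q^TJ.
\]
The last two terms have nuclear norm at most $C\eta^2/z=C\delta^2zd$. The GOE block $y$ satisfies $\mE\tr(y\Pi)\ge cd\sqrt{d/n}$ and $\mE\|y\|\le C\sqrt{d/n}$. For small $\delta_0$, Theorem \ref{thm:rep}(b) and \eqref{eq:comp} therefore give
\[
\mE g(F')\ge c\,\delta zd\sqrt{d/n}-C\omega zd/\varepsilon.
\]
On the other hand, $g(F')\le\Theta_k\nu(F')\le C\Theta_kzd/\varepsilon$. Using \eqref{eq:om}, we find
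\[
\mE\Theta_k\ge c\,\varepsilon\delta\sqrt{d/n}-C\omega
\ge c\min\{\mu,\mu^{3/4}m^{-1/2}\}-\frac{C\mu}{K^2}
\ge\mu\Big(\frac c{\sqrt K}-\frac C{K^2}\Big).
\]
The constants do not depend on $K$. A large $K$ and Lemma \ref{lem:red} finish the proof.
\end{proof}

\subsubsection{Making the coefficients deterministic}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $a=c\sqrt{\delta/\log(1/\delta)}$ and $k=\lfloor an\rfloor$. Consider all pairs $A_1,A_2\succeq0$ of size $k$ with $A_1^2+A_2^2\preceq I$ and $\rho(0,A_1,A_2)\le1$. By \eqref{eq:conv}, the supremum of $\lmax(H)$ over these pairs is at least
\[
1+\tfrac12\Theta_k-\tfrac12(2-\lmax(G_1))_+.
\]
When $\Theta_k=0$, this follows from the pair $(I/2,0)$. By Theorem \ref{thm:E} with $\varepsilon=1/4$, the expectation is at least $1+c\sqrt a$ for large $n$.

Take the direct sum of the pairs in an operator norm net of this set, with mesh a small multiple of $\sqrt a$. Since $\mE\|G_i\|\le C$, at least half of the excess remains. A block diagonal $Z$ shows that $\rho\le1$ for the direct sum. Its size is at most $k(C/\sqrt a)^{2k^2}\le e^{\delta n^2}$, provided the constant in $a$ is small.
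\end{proof}

\section{Conclusion}

For fixed $l\ge2$ and positive semidefinite coefficients, the error $\sqrt{k/n}$ produced by Gaussian comparison cannot be improved in a uniform statement once $k\ge n^{1/5+\gamma}$. Below $n^{1/5}$ the correct rate is $(k^2/n)^{2/3}$, up to logarithms. For the balanced random primal and small $\alpha$, the exponential form of the RDT comparison gives the exact order, including the logarithm and the dependence on $l$.

We have not matched the logarithmic factors or the dependence on $l$ in Theorem \ref{thm:E}. The lower bounds carry over to the larger class of indefinite coefficients, but our upper bounds use positivity.

\end{document}
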